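# An Optimal Black-Box Reduction for Submodular Maximization Under Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study submodular maximization when the value oracle is corrupted by persistent multiplicative noise. Bhawalkar, Cai, Feng, Liaw and Lin [3] showed that a *robust* noiseless algorithm keeps its expected approximation ratio in this model, up to $o(1)$, on $n$-element matroids of rank $r=\omega(\log^2 n)$. We give a reduction that accepts *every* noiseless algorithm. It turns an $\alpha$-approximation into one of ratio $\alpha-O(\log(r\log(n/\delta))/r)$ that holds with probability $1-\delta$, for monotone and non-monotone functions alike. This answers two questions left open in [3]. The noise only needs bounded variance, and the reduction extends to matroid $k$-parity constraints. The loss vanishes once $r=\omega(\log\log n)$, and we prove that this condition is necessary. For $\delta\le\min\{1/n,r^{-\ln r}\}$, we prove that the loss itself is optimal up to a constant factor.

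## 1 Introduction

A set function is submodular if the gain from adding an element can only shrink as the set grows. Maximizing such functions under constraints is a basic task in optimization, learning and economics. Most versions are NP-hard, and a large collection of approximation algorithms has been developed for them.

These algorithms normally read exact function values. Hassidim and Singer [10] proposed a model in which each value is multiplied by an independent random factor that is drawn once and never changes. Repeating a query then reveals nothing new, and the greedy algorithm fails. They nevertheless obtained ratio $1-1/e-\varepsilon$ for monotone functions under a cardinality constraint. Other special-purpose algorithms followed for matroids and their intersections [11, 13].

The closest work to ours is the meta-algorithm of Bhawalkar et al. [3]. It takes a noiseless algorithm that tolerates small additive errors in its oracle and runs it on a smoothed version of the noisy function. On a matroid of rank $r$ with $n$ elements, their bound on the loss in the expected ratio is of order $t^2/r$, plus $1/t$ for non-monotone functions, where $t\ge\log_2 n$ is a parameter. They ask whether the robustness assumption can be removed, and whether non-monotone functions admit guarantees that hold with high probability.

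**Main question.** We address both questions, together with the quantitative one behind them:

> *How much of its approximation ratio must an arbitrary algorithm give up in order to succeed, with high probability, under persistent noise?*

**Our contributions.** For noise of constant variance, we show that a loss of
$$O\!\left(\frac{\log\big(r\log(n/\delta)\big)}{r}\right)$$
suffices for every algorithm, every matroid and every failure probability $\delta$ (Theorem 3.6). The reduction has polynomial overhead. Table 1 compares it with the main theorem of [3].

We also prove information-theoretic lower bounds (Theorem 5.1). The displayed loss is optimal up to a constant factor when $\delta\le\min\{1/n,r^{-\ln r}\}$. Even for constant $\delta$, the loss cannot vanish on all matroids of rank $O(\log\log n)$.

Since no robustness proof is needed, every noiseless result transfers directly. In particular, we obtain high-probability guarantees for non-monotone functions at the best known noiseless ratios. We also improve the ratio $1/(k+1)$ of [11] for the intersection of $k$ matroids.

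*Table 1: The two reductions. Losses are orders of magnitude for a matroid of rank $r$, with $\delta=1/n$.*

| | Previous work [3] | This paper |
|---|---|---|
| Noiseless algorithm | robust | arbitrary |
| Noise | i.i.d., sub-exponential | independent, bounded variance |
| Constraint | matroid | matroid $k$-parity |
| Loss, monotone | $\log^2 n/r$ | $\log(r\log n)/r$ |
| Loss, non-monotone | $\log^2 n/r+r^{-1/3}$ | $\log(r\log n)/r$ |
| Rank for vanishing loss | $\omega(\log^2 n)$ | $\omega(\log\log n)$ (tight) |
| High probability | monotone only | all functions |

**Other related works.** Several of our ingredients have earlier sources. Averaging over the subsets of a smoothing set is due to Hassidim and Singer [10]. For monotone functions under a cardinality constraint, they already use several disjoint smoothing sets of size $\Theta(\log\log n)$. The idea of choosing the smoothing set at random inside a basis and analyzing it by basis exchange comes from [3]. Huang et al. [13] compare monotone solutions by averaging over deletions.

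Chierichetti, Dasgupta and Kumar [7] make an approximately submodular function exactly submodular by adding a concave function of the set size. At large rank, their correction and the uniform concentration bound of [3] are essentially enough to remove the robustness assumption. Our new ingredients are a smoothing and correction scheme that works down to the optimal rank, a way to certify the value of a non-monotone solution, and the lower bounds.

Errors chosen by an adversary are much more damaging than random noise [10, 12]. Robustness to such errors has been studied for individual algorithms; see [1] for a recent example.

## 2 Preliminaries

**Submodular set function.** Let $N$ be a set of $n$ elements. A function $f:2^N\to\mathbb R_{\ge0}$ is *submodular* if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$. Equivalently, $f(S+a)+f(S+b)\ge f(S)+f(S+a+b)$ for all $S$ and all distinct $a,b\notin S$. It is *monotone* if $f(S)\le f(T)$ whenever $S\subseteq T$.

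**Noisy value oracle.** A query at $S$ returns $\tilde f(S)=\xi_S f(S)$. The multipliers $\xi_S$ are drawn once, are mutually independent, and satisfy
$$\mathbb E[\xi_S]=1,\qquad \operatorname{Var}(\xi_S)\le\sigma^2$$
for a known $\sigma\ge1$. They need not be identically distributed. The sub-exponential multipliers of [3], whose variance is at most their parameter $\nu^2$, are a special case. As in [3], infeasible sets may be queried. Arithmetic on oracle values has unit cost.

**Matroid constraints.** A *matroid $k$-parity constraint* consists of a matroid $M$, given by an independence oracle, and pairwise disjoint sets $v(e)$, $e\in N$, each containing at most $k$ elements of $M$. The feasible family is
$$\mathcal I=\Big\{S\subseteq N:\ v(S):=\textstyle\bigcup_{e\in S}v(e)\text{ is independent in }M\Big\}.$$
The case $k=1$ is a matroid constraint. Intersections of $k$ matroids and $k$-set packing are also special cases.

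Let $O^*$ maximize $f$ over $\mathcal I$, and write $\mathrm{OPT}=f(O^*)$. We assume $\mathrm{OPT}>0$, since otherwise there is nothing to prove. We also assume that all singletons are feasible: other elements can be discarded, and treated as having no effect on the functions we construct. Non-negative submodular functions are subadditive, so
$$f(T)\le\max\{1,|T|\}\cdot\mathrm{OPT}\qquad\text{for all }T\subseteq N. \tag{1}$$

Throughout, $B$ is a fixed inclusion-maximal feasible set and $r=|B|$. For a matroid, $r$ is the rank. In general, every feasible set has at most $kr$ elements (Corollary A.3).

**Noiseless algorithms.** An algorithm $\mathcal A$ is an *$\alpha$-approximation* on $\mathcal I$ if, given an exact oracle for any non-negative submodular $g$, it returns $S\in\mathcal I$ with $\mathbb E[g(S)]\ge\alpha\max_{T\in\mathcal I}g(T)$. When $f$ is monotone, we require this only for monotone $g$.

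Algorithms that assume $g(\emptyset)=0$ are covered as well. Resetting that value to zero preserves submodularity and monotonicity, and one can then return the better of the output and $\emptyset$.

## 3 A Black-Box Approach to Noisy Submodular Maximization

This section proves the following result, stated formally as Theorem 3.6.

**Theorem 3.1 (Informal).** *On matroids of rank $\omega(\log\log n)$, every $\alpha$-approximation algorithm for the exact oracle yields an algorithm for the noisy oracle that achieves ratio $\alpha-o(1)$ with high probability.*

There are two obstacles. The first is that an arbitrary algorithm promises nothing unless its input is exactly submodular on all $2^n$ sets. A smoothing set of size $O(\log\log n)$ provides only polylogarithmically many samples per set, which is too few for a union bound over all sets. We therefore also delete a small random part of the queried set. Large sets are more numerous, but they now receive more samples. The errors then decay quickly enough with the set size that a *bounded* concave correction restores submodularity (Section 3.1).

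The second obstacle is choosing the best of several solutions. For a non-monotone function, the average value near a set need not be a lower bound on the value of that set. We use a signed combination of three averages that is always a lower bound. We then show that, near any solution, there is a set for which this bound is almost as large as the solution's value (Section 3.2).

Given $\delta\in(0,1/2]$, define
$$\ell=\lceil\log_2(n/\delta)\rceil,\qquad h=\big\lceil\log_2\big(2^{16}\sigma^4\ell\,(66r)^{33}\big)\big\rceil,\qquad q=\Big\lfloor\frac r{2h}\Big\rfloor. \tag{2}$$
Thus $h=O(\log(2\sigma r\ell))$. We have not optimized constants or exponents.

Our guarantee is trivial when $r<36kh$, so all lemmas in this section assume $r\ge36kh$. This implies
$$q\ge18k,\qquad \frac r{4h}\le q\le\frac r6,\qquad |S|\le kr\le r^2\ \text{ for all }S\in\mathcal I. \tag{3}$$
Fix disjoint *blocks* $W_1,\dots,W_q\subseteq B$ of size $2h$. Split each $W_j$ into two halves $P_j,Q_j$ of size $h$.

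### 3.1 Surrogate Function

Let $\omega=(J,Z,D)$ be the following random triple. The index $J$ is uniform in $\{1,\dots,q\}$, and $Z$ is a uniformly random subset of $W_J$. Independently of these, $D$ contains each element of $N$ independently with probability $1/q$. Define
$$T_\omega(S)=\big(S\setminus(W_J\cup D)\big)\cup Z,\qquad F(S)=\mathbb E_\omega\big[f(T_\omega(S))\big].$$
Each map $T_\omega$ preserves unions and intersections. Hence $F$ is non-negative and submodular, and it is monotone if $f$ is.

We estimate averages by the classical median-of-means method (see, e.g., [14]). Let $\mu$ be a distribution on subsets of $N$, let $\gamma\in(0,1]$, and let $K$ be a positive integer. The estimator $\mathrm{Est}(\mu;\gamma,K)$ draws $K$ groups of $\lceil32\sigma^2/\gamma^2\rceil$ independent samples from $\mu$. It averages $\tilde f$ within each group and returns a median of the averages. Persistence does no harm when $\mu$ is sufficiently spread out.

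**Lemma 3.2.** *Suppose that $f\le b$ on the support of $\mu$, and that every set has probability at most $\gamma^4/(2^{15}\sigma^4K)$ under $\mu$. Then, with probability at least $1-2^{-K/2}$ over the noise and the samples,*
$$\big|\mathrm{Est}(\mu;\gamma,K)-\mathbb E_{T\sim\mu}[f(T)]\big|\le\gamma b.$$

Put $u_s=r+s+2$. For a set $S$ of size $s$, let $\mu_S$ be the law of $T_\omega(S)$, and define
$$\hat F(S)=\mathrm{Est}\big(\mu_S;\,u_s^{-8},\,2u_s\ell\big).$$
Each $S$ has its own random seed, so $\hat F$ is a single random function on all of $2^N$. An algorithm computes $\hat F(S)$ when it is first needed and stores the result.

**Lemma 3.3.** *Let $\eta_s=\mathrm{OPT}/u_s^7$. Let $\mathcal E_1$ be the event that $|\hat F(S)-F(S)|\le\eta_{|S|}$ for all $S\subseteq N$. Then $\Pr[\mathcal E_1]\ge1-\delta/4$.*

Lemmas 3.2 and 3.3 are proved in Appendix B. The function that we give to the black box is
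$$g(S)=\hat F(S)+\psi(|S|),\qquad \psi(x)=\Lambda\Big(\frac2{r^5}-\frac1{(r+x)^5}\Big),\qquad \Lambda=4r^2\max_{|S|\le1}\hat F(S). \tag{4}$$
Evaluating $g$ requires no knowledge of $\mathrm{OPT}$.

### 3.2 Certificates

A *candidate* is a pair $(Y,P)$ such that, for some $j$,
$$P\in\{P_j,Q_j\},\qquad Y\cap W_j=\emptyset,\qquad Y\cup W_j\in\mathcal I.$$
It represents the feasible set $Y\cup P$. With $Z$ a uniformly random subset of $W_j$, its *certificate* is
$$L(Y,P)=\mathbb E\big[f(Y\cup P\cup Z)\big]+\mathbb E\big[f(Y\cup(P\cap Z))\big]-\mathbb E\big[f(Y\cup Z)\big]. \tag{5}$$

**Lemma 3.4.** *Every candidate satisfies $L(Y,P)\le f(Y\cup P)$. Moreover, if $(Y,P_j)$ is a candidate, then*
$$L(Y,P_j)+L(Y,Q_j)\ge f(Y)+f(Y\cup W_j).$$

*Proof.* The function $\phi(A)=f(Y\cup A)$ is submodular on $W_j$. For every $Z\subseteq W_j$ we have $\phi(P\cup Z)+\phi(P\cap Z)-\phi(Z)\le\phi(P)$, which gives the first claim. Since $P_j$ and $Q_j$ partition $W_j$, we also have
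$$\phi(P_j\cup Z)+\phi(Q_j\cup Z)\ge\phi(W_j)+\phi(Z),$$
$$\phi(P_j\cap Z)+\phi(Q_j\cap Z)\ge\phi(Z)+\phi(\emptyset).$$
Add these inequalities, subtract $2\phi(Z)$, and take expectations. ∎

Each term in (5) is a uniform average over at least $2^h$ feasible sets, so it can be estimated. Define $\hat L(Y,P)$ by replacing each term with $\mathrm{Est}(\,\cdot\,;1/r,\,4r^2\ell)$, again with its own seed. The next lemma is proved in Appendix B.

**Lemma 3.5.** *Let $\mathcal E_2$ be the event that $|\hat L(Y,P)-L(Y,P)|\le3\,\mathrm{OPT}/r$ for all candidates. Then $\Pr[\mathcal E_2]\ge1-\delta/4$.*

### 3.3 A Meta-Algorithm for Noisy Submodular Maximization

To insert a block into a feasible set, we must first make room for it. For every $S\in\mathcal I$, Lemma A.2 computes sets $R_1(S),\dots,R_q(S)\subseteq S\setminus B$ in polynomial time such that
$$(S\setminus R_j(S))\cup W_j\in\mathcal I\ \text{ for all }j,\quad\text{and each element lies in at most $k$ of the sets }R_j(S). \tag{6}$$

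> **Algorithm 1.** *Input:* the oracle $\tilde f$, the constraint $\mathcal I$, an algorithm $\mathcal A$, and $\sigma,\delta$.
>
> 1. Find $B$ and compute the parameters (2). If $r<36kh$, return $\emptyset$. Otherwise fix the blocks and compute $\Lambda$.
> 2. For $i=1,\dots,q\ell$:
>    - Run $\mathcal A$ on $(g,\mathcal I)$ with fresh randomness, obtaining $S_i$.
>    - Draw a fresh $\omega=(J,Z,D)$ and set $X_i=T_\omega(S_i)\setminus R_J(S_i)$.
> 3. For all $i$ and $j$, set $Y_{ij}=X_i\setminus(R_j(X_i)\cup W_j)$, and list the pairs $(Y_{ij},P_j)$ and $(Y_{ij},Q_j)$.
> 4. Return $\mathrm{ALG}=Y\cup P$ for a listed pair that maximizes $\hat L(Y,P)$.

If a run of $\mathcal A$ exceeds its time bound or fails to return a feasible set, we take $S_i=\emptyset$. This can happen only when $g$ is not a valid input. By (6), every $X_i$ is feasible and every listed pair is a candidate. The output is therefore always feasible.

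**Theorem 3.6.** *Let $f$ be non-negative and submodular, let $\mathcal I$ be a matroid $k$-parity constraint, and let $\mathcal A$ be any $\alpha$-approximation on $\mathcal I$. For every $\delta\in(0,1/2]$, with probability at least $1-\delta$,*
$$f(\mathrm{ALG})\ \ge\ \Big(\alpha-\frac{36kh}{r}\Big)\mathrm{OPT}\ =\ \Big(\alpha-O\Big(\frac{k\log(2\sigma r\log_2(n/\delta))}{r}\Big)\Big)\mathrm{OPT}.$$
*Algorithm 1 runs $\mathcal A$ at most $r\ell$ times. A query of $\mathcal A$ at a set of size $s$ costs $O(\sigma^2\ell(r+s)^{17})$ noisy queries. All other work takes time polynomial in $n$, $\sigma$ and $\log(1/\delta)$.*

In particular, for an absolute constant $C$ and any $\varepsilon\in(0,1)$, the loss is at most $\varepsilon$ whenever
$$r\ \ge\ C\,\frac k\varepsilon\,\log\Big(\frac{2k\sigma\ell}{\varepsilon}\Big). \tag{7}$$
Taking $\delta=1/(2n)$ also gives a bound in expectation, at an extra loss of at most $1/r$.

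### 3.4 Proof of Theorem 3.6

We use three lemmas. The first relates $F$ to $f$ in both directions.

**Lemma 3.7 (Smoothing).** *We have $F(O^*)\ge(1-3/q)\mathrm{OPT}$. Moreover, for every $S\in\mathcal I$,*
$$\mathbb E_\omega\big[f(T_\omega(S)\setminus R_J(S))\big]\ge F(S)-\frac kq\,\mathrm{OPT}.$$

The second shows that $g$ is a valid input for $\mathcal A$.

**Lemma 3.8 (Correction).** *On $\mathcal E_1$, the function $g$ is non-negative and submodular, and it is monotone if $f$ is. Furthermore, $F(S)\le g(S)\le F(S)+\mathrm{OPT}/q$ for all $S\subseteq N$.*

The third shows that steps 3 and 4 lose little.

**Lemma 3.9 (Selection).** *On $\mathcal E_2$, we have $f(\mathrm{ALG})\ge\max_i f(X_i)-\frac{k+2}{q}\mathrm{OPT}$.*

*Proof of Theorem 3.6.* If $r<36kh$, the claimed lower bound is negative. So assume $r\ge36kh$.

Condition on the noise and on all the seeds defining $\hat F$ and $\hat L$. Suppose that $\mathcal E_1\cap\mathcal E_2$ holds, which has probability at least $1-\delta/2$. Then $g$ is a fixed valid input for $\mathcal A$, and the iterations of step 2 are independent. Lemmas 3.7 and 3.8 give
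$$\begin{aligned}
\mathbb E[f(X_i)]&\ \ge\ \mathbb E[F(S_i)]-\tfrac kq\mathrm{OPT}\ \ge\ \mathbb E[g(S_i)]-\tfrac{k+1}q\mathrm{OPT}\\
&\ \ge\ \alpha\,g(O^*)-\tfrac{k+1}q\mathrm{OPT}\ \ge\ \big(\alpha-\tfrac{k+4}q\big)\mathrm{OPT}.
\end{aligned}$$

Let $\beta=\alpha-(k+5)/q$ and $p=\Pr[f(X_i)\ge\beta\,\mathrm{OPT}]$. If $\beta\le0$, then $p=1$. Otherwise, since $f(X_i)\le\mathrm{OPT}$, we have $\mathbb E[f(X_i)]\le(p+\beta)\mathrm{OPT}$, and so $p\ge1/q$. The probability that all $q\ell$ iterations fall below $\beta\,\mathrm{OPT}$ is therefore at most $e^{-\ell}\le\delta/n\le\delta/2$.

By Lemma 3.9, with overall probability at least $1-\delta$,
$$f(\mathrm{ALG})\ge\Big(\alpha-\frac{2k+7}q\Big)\mathrm{OPT}.$$
By (3), $(2k+7)/q\le9k/q\le36kh/r$. The complexity bounds follow from the definitions of $\hat F$ and $\hat L$ and from Lemma A.2. ∎

We now prove the three lemmas. Two of them use the following standard fact (Lemma A.1). If a random set $T$ omits each element of $X$ with probability at most $a$, and contains each element outside $X$ with probability at most $b$, then $\mathbb E[f(T)]\ge(1-a-b)f(X)$.

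*Proof of Lemma 3.7.* The set $T_\omega(O^*)$ omits each element of $O^*$ with probability at most $2/q$. It contains each other element with probability at most $1/q$. Lemma A.1 gives the first claim.

For the second claim, write
$$T=T_\omega(S),\qquad R=R_J(S),\qquad X=T\setminus R,\qquad S'=T\setminus B=S\setminus(B\cup D).$$
Since $R\cap B=\emptyset$, we have $X\cup S'=T$ and $X\cap S'=S'\setminus R$. By submodularity,
$$f(X)\ge f(T)-\big(f(S')-f(S'\setminus R)\big).$$
Condition on $D$. This fixes the feasible set $S'$ and leaves $J$ uniform. By (6), each element then lies in $R$ with probability at most $k/q$. By Lemma A.1, the subtracted difference has expectation at most $(k/q)f(S')\le(k/q)\mathrm{OPT}$. ∎

*Proof of Lemma 3.8.* We first bound $\Lambda$. Let $\tau=\max_{|S|\le1}F(S)$. Subadditivity of $F$, Lemma 3.7 and (3) give $r^2\tau\ge F(O^*)\ge\mathrm{OPT}/2$. By (1), $\tau\le(r+1)\mathrm{OPT}$. On $\mathcal E_1$, the maximum in (4) differs from $\tau$ by at most $\mathrm{OPT}/r^7$. It therefore lies between $\mathrm{OPT}/(4r^2)$ and $2r\,\mathrm{OPT}$, and so
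$$\mathrm{OPT}\le\Lambda\le8r^3\,\mathrm{OPT}.$$
It follows that $\eta_s\le\psi(s)\le16\,\mathrm{OPT}/r^2$ for every $s\ge0$. Hence
$$0\le g(S)-F(S)\le17\,\mathrm{OPT}/r^2\le\mathrm{OPT}/q.$$
In particular, $g$ is non-negative.

Now let $|S|=s$, and let $a,b\notin S$ be distinct. For $x\in[s,s+2]$ we have $-\psi''(x)=30\Lambda(r+x)^{-7}\ge30\eta_s$. Since $F$ is submodular and $\eta_s$ decreases with $s$,
$$\begin{aligned}
g(S+a)+g(S+b)-g(S)-g(S+a+b)&\ \ge\ -4\eta_s+2\psi(s+1)-\psi(s)-\psi(s+2)\\
&\ \ge\ 26\eta_s\ \ge\ 0.
\end{aligned}$$
Thus $g$ is submodular.

Finally, $\psi'(x)=5\Lambda(r+x)^{-6}\ge5\eta_s$ on $[s,s+1]$. If $f$ is monotone, then so is $F$, and $g(S+a)-g(S)\ge-2\eta_s+5\eta_s\ge0$ for every $a\notin S$. ∎

*Proof of Lemma 3.9.* Fix $i$, and let $J$ be uniform in $\{1,\dots,q\}$. An element of $X_i\cap B$ is missing from $Y_{iJ}$ only if it lies in $W_J$. An element of $X_i\setminus B$ is missing only if it lies in $R_J(X_i)$.

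Thus both $Y_{iJ}$ and $Y_{iJ}\cup W_J$ omit each element of $X_i$ with probability at most $k/q$. Both contain each other element with probability at most $1/q$. By Lemmas 3.4 and A.1,
$$\mathbb E_J\Big[\frac{L(Y_{iJ},P_J)+L(Y_{iJ},Q_J)}2\Big]\ \ge\ \mathbb E_J\Big[\frac{f(Y_{iJ})+f(Y_{iJ}\cup W_J)}2\Big]\ \ge\ \Big(1-\frac{k+1}q\Big)f(X_i).$$
So some listed candidate has certificate at least $f(X_i)-\frac{k+1}q\mathrm{OPT}$.

The event $\mathcal E_2$ covers all candidates, so it applies even though the list depends on the noise. On this event, the chosen candidate's certificate is within $6\,\mathrm{OPT}/r\le\mathrm{OPT}/q$ of the largest listed certificate. By Lemma 3.4, $f(\mathrm{ALG})$ is at least the chosen certificate. ∎

## 4 Noisy Submodular Maximization Under Specific Settings

Each result below follows by inserting a known noiseless algorithm into Theorem 3.6 and rescaling $\varepsilon$. For fixed $\varepsilon$ and $k$, all running times are polynomial in $n$, $\sigma$ and $\log(1/\delta)$.

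### 4.1 Matroid Constraints

Under a matroid constraint and with an exact oracle, ratio $1-1/e$ is achievable for monotone functions [6], and ratio $0.401$ for all non-negative submodular functions [4]. A recent preprint of Aggarwal and Du [2] raises the latter to $2\sqrt3-3-\varepsilon$, where $2\sqrt3-3>0.464$.

**Theorem 4.1.** *Suppose that the rank of the matroid satisfies (7) with $k=1$. With a noisy oracle, the following ratios are achievable with probability at least $1-\delta$:*

- *$1-1/e-\varepsilon$ for monotone $f$;*
- *$0.401-\varepsilon$ for general $f$, and $2\sqrt3-3-\varepsilon$ using the algorithm of [2].*

The ratio obtained in [3] for general $f$ is $1/e-o(1)$ in expectation, and whether the algorithm of [4] could be used was left open there. For fixed $\varepsilon$ and $\sigma$, and $\delta=1/n$, condition (7) reads $r=\Omega(\log\log n)$. Theorem 5.1(c) shows that this order of rank is necessary for the first item.

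### 4.2 Unconstrained Submodular Maximization

The unconstrained problem is the free matroid, with $r=n$. Randomized double greedy is a $1/2$-approximation for it [5]. Taking $\delta=2^{-n}$ gives the following.

**Theorem 4.2.** *Under noise, unconstrained non-negative submodular maximization admits ratio $\frac12-O\big(\frac{\log(2\sigma n)}n\big)$ with probability at least $1-2^{-n}$.*

### 4.3 Matroid Intersection and Parity

For monotone functions over the intersection of $k\ge2$ matroids, ratio $1/(k+\varepsilon)$ is achievable without noise [16]. For matroid $k$-parity, Feldman and Ward [8] obtain $1/(0.819k+O(\sqrt k))$ for monotone functions and $1/(0.819k+O(k^{2/3}))$ for general ones.

**Theorem 4.3.** *Under condition (7), each of these three ratios is achievable with a noisy oracle, up to an additive $\varepsilon$, with probability at least $1-\delta$.*

## 5 Lower Bounds

The bounds in this section hold for algorithms with unlimited time and queries. The multipliers are i.i.d. exponential with mean one. They satisfy our assumptions with $\sigma=1$, and also those of [3].

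All three bounds use the same partition matroid $\mathcal M_{n,r}$ of rank $r$. Its ground set consists of a set $C$ of $r-1$ unrestricted elements and a set $U$ of $n-r+1$ elements, of which at most one may be chosen.

**Theorem 5.1.** *There are absolute constants $c,r_0>0$ such that the following hold for every algorithm on $\mathcal M_{n,r}$.*

**(a)** *Let $r_0\le r\le n$ and $0<\delta\le r^{-\ln r}$. For some non-negative submodular $f$, with probability greater than $\delta$ the output has value less than*
$$\Big(1-c\min\Big\{1,\frac{\ln(r\ln(1/\delta))}r\Big\}\Big)\mathrm{OPT}.$$

**(b)** *Let $1\le t<r\le n/2$ be integers with $\sum_{i<t}\binom{r-1}i\le\ln n$. For some monotone submodular $f$, with probability at least $1-2n^{-1/4}$ the output has value at most $(1-\frac t{3r})\mathrm{OPT}$.*

**(c)** *Let $1\le r\le\log_2\ln n$. For some monotone submodular $f$, with probability at least $1-2n^{-1/4}$ the output has value at most $\frac47\mathrm{OPT}$.*

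The proof is in Appendix C. Parts (b) and (c) hide one good element among many. They extend the lower bounds $1/2+o(1)$ for cardinality one and $1-1/(2r)+o(1)$ for cardinality $r$ from [10].

Exhaustive search is a noiseless algorithm with $\alpha=1$. Theorem 5.1 therefore limits every reduction that accepts all algorithms, in the following ways.

**The loss is optimal at high confidence.** If $\delta\le1/n$, then $\log(n/\delta)\le2\log(1/\delta)$. So for $r\ge r_0$ and $\delta\le\min\{1/n,r^{-\ln r}\}$, Theorem 3.6 and part (a) show that the best possible loss over matroids is
$$\Theta\Big(\min\Big\{1,\frac{\log(r\log(n/\delta))}r\Big\}\Big).$$
Since $\mathcal M_{n,n}$ is the free matroid, this includes the unconstrained problem.

**The rank threshold is optimal even at constant confidence.** Suppose $2\le r\le\kappa\ln\ln n$ for a constant $\kappa$, and let $n$ be large. Choose $\theta\in(0,1/2]$ with binary entropy $H(\theta)\le1/\kappa$, measured in nats, and put $t=\lceil\theta(r-1)\rceil$. Then
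$$\sum_{i<t}\binom{r-1}i\le e^{H(\theta)(r-1)}\le\ln n.$$
Part (b) forces a loss of at least the constant $\theta/6$. Part (c) shows more for $r\le\log_2\ln n$: since $4/7<1-1/e$, even the polynomial-time noiseless ratio cannot be approached.

**At constant confidence, the remaining gap is $O(\log r)$.** For $2\le r\le n/2$, take $t=\min\{r-1,\,1+\lfloor\ln\ln n/\ln r\rfloor\}$. The sum in part (b) is at most $r^{t-1}\le\ln n$. The resulting lower bound is within a factor $O(\log r)$ of our upper bound for constant $\delta$.

These statements concern worst-case matroids. Particular constraints can be easier, as [10] shows for cardinality constraints.

## 6 Conclusion and Future Work

Every noiseless algorithm for submodular maximization over a matroid can be used under persistent noise, with high probability and vanishing loss, once the rank is $\omega(\log\log n)$. This rank condition is necessary, and our loss is optimal up to a constant factor for small failure probabilities.

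Two questions remain. The first is to close the $O(\log r)$ gap for constant failure probability. The second concerns efficiency. Our cost per simulated query depends on $n$ only logarithmically when the rank and the queried set are small, but at large rank it is a higher-degree polynomial than that of [3]. We do not know the smallest overhead compatible with the optimal loss.

## Appendix A: Useful Facts

**Lemma A.1.** *Let $f$ be non-negative and submodular, let $X\subseteq N$, and let $a,b\ge0$. Suppose a random set $T$ satisfies $\Pr[e\notin T]\le a$ for $e\in X$, and $\Pr[e\in T]\le b$ for $e\notin X$. Then $\mathbb E[f(T)]\ge(1-a-b)f(X)$.*

*Proof.* We may assume $a+b<1$. Let $x_e=\Pr[e\in T]$. The Lovász extension of a submodular function is convex and agrees with the function on indicator vectors [17]. By Jensen's inequality,
$$\mathbb E[f(T)]\ge\int_0^1 f(\{e:x_e>\theta\})\,d\theta.$$
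The integrand is non-negative, and it equals $f(X)$ for $b\le\theta<1-a$. ∎

For bases of a single matroid, the next lemma is a known partition exchange property [9, 15]. We include a proof of the algorithmic form that we need.

**Lemma A.2.** *Let $\mathcal I$ be a matroid $k$-parity constraint. Let $S,B'\in\mathcal I$, and let $W_1,\dots,W_q$ be any disjoint subsets of $B'$. In polynomial time one can find $R_1,\dots,R_q\subseteq S\setminus B'$ such that $(S\setminus R_j)\cup W_j\in\mathcal I$ for all $j$, and each element lies in at most $k$ of the sets $R_j$.*

*Proof.* Let $M'=M/v(S\cap B')$, with rank function $\rho$. Put
$$E=v(S\setminus B'),\qquad V_j=v(W_j\setminus S),\qquad V=\textstyle\bigcup_jV_j.$$
The sets $E$ and $V$ are disjoint, and each is independent in $M'$. Let $M_j=(M'/V_j)|E$, and let $\rho_j^*$ be the rank function of its dual $M_j^*$.

By the matroid union theorem [18, Chapter 42], the matroids $M_j^*$ have pairwise disjoint bases if and only if
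$$\sum_j\big(\rho_j^*(E)-\rho_j^*(E\setminus A)\big)\le|A|\qquad\text{for all }A\subseteq E.$$
When such bases exist, they can be found in polynomial time.

The rank of $A$ in $M_j$ is $\rho(A\cup V_j)-|V_j|$, and $\rho(A)=|A|$. By the dual rank formula, the $j$th summand is therefore $|V_j|-(\rho(A\cup V_j)-\rho(A))$. By submodularity of $\rho$, the sum is at most
$$|V|-\big(\rho(A\cup V)-\rho(A)\big)\le\rho(A)=|A|.$$

So there are disjoint bases $E_j$ of the matroids $M_j^*$. Each $E\setminus E_j$ is independent in $M_j$, which means that $(v(S)\setminus E_j)\cup v(W_j)$ is independent in $M$. Take
$$R_j=\{e\in S\setminus B':v(e)\cap E_j\ne\emptyset\}.$$
Then $(S\setminus R_j)\cup W_j$ is feasible. Each $v(e)$ meets at most $k$ of the disjoint sets $E_j$, so each $e$ lies in at most $k$ of the sets $R_j$. ∎

**Corollary A.3.** *If $B$ is a maximal feasible set and $S\in\mathcal I$, then $|S|\le k|B|$.*

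*Proof.* Apply Lemma A.2 to insert the singletons of $S\setminus B$ into $B$. By maximality, each removed subset of $B\setminus S$ is non-empty. Hence $|S\setminus B|\le k|B\setminus S|$. ∎

## Appendix B: Missing Proofs from Section 3

### B.1 Proof of Lemma 3.2

Let $m=\lceil32\sigma^2/\gamma^2\rceil\le33\sigma^2/\gamma^2$ and $\bar f=\mathbb E_{T\sim\mu}[f(T)]$. Call a group *bad* if its average differs from $\bar f$ by more than $\gamma b$.

Fix a group, and condition on the sets and answers in all earlier groups. The samples are drawn independently of the noise. So the multipliers of sets not yet drawn remain independent, with their original laws.

Call a draw *stale* if the same set was drawn before, in this group or an earlier one. The conditional probability that the group contains a stale draw is at most
$$m\cdot Km\cdot\frac{\gamma^4}{2^{15}\sigma^4K}\le\frac{33^2}{2^{15}}<\frac1{16}.$$

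For the analysis, replace the answer at each stale draw $T$ in this group by a fresh independent copy of $\tilde f(T)$. The resulting $m$ answers are conditionally i.i.d. They have mean $\bar f$ and second moment at most $(1+\sigma^2)b^2\le2\sigma^2b^2$. By Chebyshev's inequality, their average differs from $\bar f$ by more than $\gamma b$ with probability at most $2\sigma^2/(m\gamma^2)\le1/16$.

The true and modified averages agree when no draw is stale. So each group is bad with conditional probability at most $1/8$, whatever happened earlier. Any specified $\lceil K/2\rceil$ groups are therefore all bad with probability at most $8^{-K/2}$. The median can be inaccurate only if at least $K/2$ groups are bad, and this has probability at most $2^K8^{-K/2}=2^{-K/2}$. ∎

### B.2 Proof of Lemma 3.3

Fix $S$ of size $s$. Given $J$, the set $T_\omega(S)$ determines both $Z$ and $D\cap(S\setminus W_J)$. Since $|S\setminus W_J|\ge s-2h$ and $(1-1/q)^2\ge1/2$, every set has $\mu_S$-probability at most
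$$2^{-2h}(1-1/q)^{s-2h}\le2^{-h}(1-1/q)^s\le2^{-h}e^{-s/r}.$$
We also have
$$u_s\le2r+2s\le66r\Big(1+\frac s{33r}\Big)\le66r\,e^{s/(33r)}.$$
Together with (2), this gives
$$2^{-h}e^{-s/r}\le\frac1{2^{16}\sigma^4\ell\,u_s^{33}}.$$
This is the hypothesis of Lemma 3.2 for $\gamma=u_s^{-8}$ and $K=2u_s\ell$. Sets in the support of $\mu_S$ have at most $r+s$ elements, so by (1) we may take $b=u_s\mathrm{OPT}$. Hence
$$\Pr\big[|\hat F(S)-F(S)|>\eta_s\big]\le2^{-u_s\ell}\le(\delta/n)^{s+2}.$$
There are at most $n^s$ sets of size $s$. The total failure probability is at most
$$\sum_{s\ge0}n^s(\delta/n)^{s+2}\le\frac{2\delta^2}{n^2}\le\frac\delta4.\qquad∎$$

### B.3 Proof of Lemma 3.5

Each distribution in (5) is uniform on at least $2^h$ feasible sets. By (2), $2^h\ge2^{17}\sigma^4\ell r^6$. So Lemma 3.2 applies with $\gamma=1/r$, $K=4r^2\ell$ and $b=\mathrm{OPT}$. Each estimate has error greater than $\mathrm{OPT}/r$ with probability at most $(\delta/n)^{2r^2}$.

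By (3), $|\mathcal I|\le2n^{r^2}$. There are at most $2q|\mathcal I|$ candidates, and hence at most $6q|\mathcal I|\le2r\,n^{r^2}\le n^{2r^2}$ estimates. The total failure probability is at most $\delta^{2r^2}\le\delta/4$. ∎

## Appendix C: Proof of Theorem 5.1

Write $d=r-1=|C|$. Let $X$ denote the algorithm's output, and let $\Pr_f$ denote probability when the underlying function is $f$.

**Lemma C.1.** *Suppose $f$ and $f'$ agree on all but at most $w$ sets. Suppose that on those sets $|f(T)-f'(T)|\le\theta f'(T)$, where $\theta<1$. With exponential multipliers, every event $E$ determined by the output satisfies*
$$\Pr\nolimits_f[E]^2\le(1-\theta^2)^{-w}\Pr\nolimits_{f'}[E].$$

*Proof.* We may give the algorithm the entire table of noisy values. Consider a set on which the two functions differ, with $f(T)=a$ and $f'(T)=b$. Then $0<a<2b$. Under $f'$, the likelihood ratio of this entry has second moment
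$$\int_0^\infty\frac{(a^{-1}e^{-x/a})^2}{b^{-1}e^{-x/b}}\,dx=\frac{b^2}{b^2-(a-b)^2}\le\frac1{1-\theta^2}.$$
By independence, the likelihood ratio of the whole table has second moment at most $(1-\theta^2)^{-w}$. The claim follows from the Cauchy–Schwarz inequality. ∎

### C.1 Proof of Part (a)

Let $\lambda=\ln(1/\delta)\ge\ln^2r$, and set
$$s=\Big\lfloor\min\Big\{\frac d2,\ \frac{\ln(r\lambda)}8\Big\}\Big\rfloor.$$
Take $r_0=e^{16}$, so that $s\ge2$. Fix $z\in U$. For $A\subseteq C$ with $|A|\in\{0,s\}$, define
$$f_A(T)=2+\mathbf 1[z\in T]-\frac{|T\cap C|}d+\frac sd\,\mathbf 1[T\not\subseteq A+z].$$
This is a modular function plus a coverage function, so it is submodular. All its values are at least $1$. (Resetting the value at $\emptyset$ to zero in every instance would not affect the argument.)

For $e\in C\setminus A$, the feasible set $\{z,e\}$ has value $3+(s-1)/d$. Moreover,
$$\frac3{3+(s-1)/d}\le1-\frac{s-1}{4d}<1-\frac s{8r}.$$
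So an output of value at least $(1-\frac s{8r})\mathrm{OPT}$ has value greater than $3$. A feasible set $T$ with $f_A(T)>3$ must satisfy
$$T\cap U=\{z\},\qquad |T\cap C|<s,\qquad T\not\subseteq A+z. \tag{8}$$

Suppose the algorithm achieves ratio $1-\frac s{8r}$ with probability at least $1-\delta$ on every $f_A$. Under $f_\emptyset$, the first two conditions in (8) hold with probability at least $1/2$. There are at most $r^s$ subsets of $C$ of size $s$. So one of them, say $A$, satisfies
$$\Pr\nolimits_{f_\emptyset}[X\subseteq A+z]\ge\frac1{2r^s}.$$
The third condition in (8) gives $\Pr_{f_A}[X\subseteq A+z]\le\delta$.

The functions $f_\emptyset$ and $f_A$ differ only on subsets of $A+z$, and by at most $s/d\le1/2$. Apply Lemma C.1 with $w=2^{s+1}$ and $\theta=s/d$. Using $(1-x)^{-1}\le e^{2x}$ for $0\le x\le1/2$ and taking logarithms, we obtain
$$\lambda\le\ln4+2s\ln r+\frac{2^{s+2}s^2}{d^2}. \tag{9}$$

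We bound the three terms on the right. First, $\ln4<\lambda/4$. Second, since $\ln r\le\sqrt\lambda$ and $\ln\lambda\le\sqrt\lambda$,
$$2s\ln r\le\tfrac14\big(\ln^2r+\ln r\ln\lambda\big)\le\frac\lambda2.$$
Third,
$$\frac{2^{s+2}s^2}{d^2}\le\frac{4e^{8s}}{d^2}\le\frac{4r\lambda}{d^2}\le\frac\lambda4.$$
These bounds contradict (9). Finally, $\frac s{8r}\ge c\min\{1,\ln(r\lambda)/r\}$ for an absolute constant $c>0$. ∎

### C.2 Proof of Part (b)

For a set $T$, write
$$a=|T\cap C|,\qquad V=T\cap U,\qquad y=\max\{0,\,a-(d-t)\}\in[0,t].$$
Let $\varphi(V)$ equal $0$, $2t$ or $3t$ according as $|V|=0$, $|V|=1$ or $|V|\ge2$. For $z\in U$, define
$$f_z(T)=a+\varphi(V)-y\,\mathbf 1[V\not\subseteq\{z\}].$$
Define also the reference function
$$f_0(T)=a+\varphi(V)-y\,\mathbf 1[V\ne\emptyset].$$

We check that $f_z$ is monotone and submodular. The marginal value of an element of $C$ is
$$1-\mathbf 1[a\ge d-t]\,\mathbf 1[V\not\subseteq\{z\}].$$
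This is non-negative and non-increasing in $T$, which gives the submodular inequality for every pair of elements that meets $C$. For fixed $a$, the marginal value of an element of $U$ lies in $[t,2t]$ if $|V|=0$, lies in $[0,t]$ if $|V|=1$, and is zero if $|V|\ge2$. This gives the inequality for pairs inside $U$. All marginal values are non-negative, so $f_z$ is monotone.

The feasible set $C+z$ has value $d+2t$ under $f_z$. Every feasible set that avoids $z$ has value at most $d+t\le(1-\frac t{3r})(d+2t)$.

The output contains at most one element of $U$, and $|U|\ge n/2$. So some $z\in U$ has $\Pr_{f_0}[z\in X]\le2/n$.

The functions $f_z$ and $f_0$ differ only when $V=\{z\}$ and $a>d-t$. There are $\sum_{i<t}\binom di\le\ln n$ such sets. On each of them $f_0=d+t\ge2t$, and the difference is at most $t$. Lemma C.1 with $\theta=1/2$ gives
$$\Pr\nolimits_{f_z}[z\in X]^2\le(4/3)^{\ln n}\cdot\frac2n\le\frac2{\sqrt n}.$$
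Hence the output avoids $z$ with probability at least $1-2n^{-1/4}$. ∎

### C.3 Proof of Part (c)

Again write $V=T\cap U$. Let $f_0(T)=4\min\{|V|,2\}$. Let $f_z$ agree with $f_0$, except that $f_z(T)=7$ when $V=\{z\}$.

Under $f_z$, the marginal value of an element of $U$ is at least $4$ if $|V|=0$, lies in $[1,4]$ if $|V|=1$, and is zero otherwise. Elements of $C$ have no effect. So $f_z$ is monotone and submodular. Its optimum is $7$, and feasible sets that avoid $z$ have value at most $4$.

As in part (b), choose $z$ with $\Pr_{f_0}[z\in X]\le2/n$. The two functions differ on $2^{r-1}\le\frac12\ln n$ sets. Lemma C.1 with $\theta=3/4$ gives
$$\Pr\nolimits_{f_z}[z\in X]^2\le(16/7)^{(\ln n)/2}\cdot\frac2n\le\frac2{\sqrt n}.$$
Hence the output has value at most $\frac47\mathrm{OPT}$ with probability at least $1-2n^{-1/4}$. ∎
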